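\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{question}[lemma]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\strain}{\mathrm{Strain}}
\newcommand{\tr}{\mathrm{Tr}}

\title{Multidimensional scaling: Strain minimization in all dimensions from a finite sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multidimensional scaling (MDS) gives a metric measure space a sequence of coordinates whose first $m$ terms minimize Strain, for every $m$.
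We prove a quantitative form of this theorem in which the coordinates are computed from a second measure, such as a sample of $n$ points.
On every compact metric measure space, one embedding computed from the sample approaches the minimal Strain uniformly over all targets $\R^m$ and $\ell^2$, even when the MDS embedding into $\ell^2$ does not exist.
If the MDS operator is trace class, then the error is $O(n^{-1/2})$ in all dimensions at once.
If it lies in the unit ball of the Schatten $p$-class, $1\le p\le2$, then the best possible error in dimension $m$ has exact order $\min(m,n^{p/2})^{1-1/p}n^{-1/2}$.
No spectral gap, smoothness, or positivity is assumed, and no logarithmic factors are lost.
\end{abstract}

\section{Introduction}

Multidimensional scaling (MDS) turns a table of distances into a configuration of points in Euclidean space.
In its classical form, it converts squared distances into inner products by double-centering, and it reads off coordinates from the leading eigenvectors of the resulting matrix.
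The mean squared error in these inner products is called Strain.
When the distances are not Euclidean, the matrix has negative eigenvalues, and some Strain remains in every dimension.

Kassab~\cite{Kassab} extended this method to a metric measure space $(X,d,\mu)$, where the matrix becomes an integral operator $T$.
The main result there~\cite[Theorem~6.4.3]{Kassab} says that the MDS coordinates minimize Strain among maps into $\R^m$, for each $m$, and among maps into $\ell^2$.
The last assertion needs care, because the coordinates are not always square summable~\cite{MS}.
In all cases, however, the theorem identifies the infimum of Strain.
We write $\cE_m(f)$ for the amount by which a map $f\colon X\to\R^m$ exceeds this infimum, with $m=\infty$ standing for $\ell^2$.

To compute the optimal coordinates one must know $\mu$ exactly.
We show that their optimality survives, in all dimensions simultaneously, when $\mu$ is known only approximately.
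Theorem~\ref{thm:strain} bounds the excess Strain of the coordinates computed from an arbitrary second measure $\nu$.
When $\nu=\mu$, the statement reduces to Kassab's theorem.

Our main application is to $n$ independent samples from a space of diameter at most $1$.
Run classical MDS on the sample, discard the eigenvalues below $\sqrt n$, and extend the remaining coordinates to $X$ by Gower's formula.
Let $\hat f_m$ consist of the first $m$ coordinates, and let $\tau_j$ be the nonzero eigenvalues of $T$.
Theorem~\ref{thm:sample} states that, up to absolute constants,
\[
\E\,\cE_\infty(\hat f_\infty)\lesssim \frac1n+\sum_j\min\Big(\tau_j^2,\frac1n\Big)
\qquad\text{and}\qquad
\E\sup_{1\le m\le\infty}\cE_m(\hat f_m)\lesssim \frac1n+\sum_j\min\Big(\tau_j^2,\frac{|\tau_j|}{\sqrt n}\Big).
\]
Both bounds tend to zero on every space.
They are $O(n^{-1/2})$ when $T$ is trace class, as it is for geodesic spheres and flat tori~\cite{LM}.
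In that case we also obtain a rate for the convergence of the embedding itself in $\ell^2$ (Corollary~\ref{cor:maps}).

A family of bipartite spaces shows that no method can do better in general.
In Theorem~\ref{thm:minimax} we prove that, over the spaces with $\sum_j|\tau_j|^p\le1$, the smallest achievable worst-case expected excess Strain has order
\[
\frac{\min(m,n^{p/2})^{1-1/p}}{\sqrt n}\qquad(1\le p\le 2,\ 1\le m\le\infty).
\]
In this scale, the trace class is therefore the only one on which extra dimensions cost nothing.

The main difficulty comes from the negative eigenvalues.
Since the minimal Strain does not tend to zero with $m$, an error of size $\varepsilon$ in the inner products can cost Strain of order $\varepsilon$.
To get sharp rates in $\ell^2$, we must show that the cost is in fact of order $\varepsilon^2$.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes notation.
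Section~\ref{sec:operator} proves three operator inequalities, from which Section~\ref{sec:mds} derives the Strain minimization theorem.
Section~\ref{sec:convergence} treats convergence, and Section~\ref{sec:lower} gives the lower bounds.

\section{Related Work}\label{sec:related}

MDS on metric measure spaces was introduced in~\cite{Kassab,ABK}.
Lim and M\'emoli~\cite{LM} prove an operator form of the optimality theorem, study when $T$ is trace class, and establish stability in the Gromov--Wasserstein distance.
Kroshnin, Stepanov, and Trevisan~\cite[Theorem~5.4]{KST} show that the embeddings into a fixed $\R^m$ converge under Gromov--Wasserstein convergence, provided there is a gap after the $m$th eigenvalue.
They ask for the order of convergence under random sampling~\cite[Section~1.2]{KST}; we determine it with Strain as the measure of error.
Ma and Stepanov~\cite{MS} show that for certain projective spaces the MDS coordinates do not define a map into $\ell^2$.

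The formula for placing a new point is due to Gower~\cite{Gower}, and it is an instance of the Nystr\"om extension~\cite{Bengio}.
For positive semi-definite matrices, the papers~\cite{DM,KMT} bound the additive Frobenius error of the rank $m$ Nystr\"om method by a multiple of $(m/n)^{1/4}$, which comes from a term of order $\sqrt{m/n}$ in the squared error.
Our upper bound at the endpoint $p=2$ has this familiar order.
Our concern is with the bounds that remain useful as $m\to\infty$.
For comparison, balancing $\sqrt{m/n}$ against the truncation error $1/m$ of a trace class operator gives only $n^{-1/3}$.

The instability of the Nystr\"om method for indefinite matrices is discussed in~\cite{NP}.
For indefinite matrices with bounded entries, the papers~\cite{SW} and~\cite{BMR} approximate eigenvalues and eigenvectors, respectively, with sample sizes that are optimal up to logarithms.
The second also uses a truncated Nystr\"om method.

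Several of our tools are borrowed.
Comparing a matrix product with its sampled version, and discarding small singular values, go back to~\cite{FKV,DM}.
Splitting a kernel into its large and small eigenvalues is the method of Koltchinskii and Gin\'e~\cite{KG}.
Lemma~\ref{lem:projection} starts from the decomposition of the excess risk of principal component analysis in Reiss and Wahl~\cite[Lemma~2.6]{RW}, who also work with weighted empirical covariances.
The lower bounds use Assouad's method~\cite[Chapter~2]{Tsybakov}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Kernels and Operators}

Hilbert spaces are real and separable.
For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert--Schmidt norm and inner product, and $\|\cdot\|_p$ is the Schatten $p$-norm.
A self-adjoint operator splits as $A=A_+-A_-$ into its positive and negative parts.
The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$.
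We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.
The dimension $m$ ranges over $\{1,2,\ldots,\infty\}$, and $\R^\infty$ means $\ell^2$.

A \emph{metric measure space} $(X,d,\mu)$ is a compact metric space with a Borel probability measure.
After rescaling, we always assume that its diameter is at most $1$.
For probability measures $\alpha,\beta$ on $X$, put
\[
K_{\alpha\beta}(x,y)=-\frac12\iint d^2(x',y')\,(\delta_x-\alpha)(dx')\,(\delta_y-\beta)(dy'),
\]
and let $T_{\alpha\beta}\colon L^2(\beta)\to L^2(\alpha)$ be the integral operator with this kernel.
The \emph{MDS kernel} is $K=K_{\mu\mu}$, and the \emph{MDS operator} is $T=T_{\mu\mu}$.
We have $|K|\le1$ and $\int K(x,y)\,\mu(dy)=0$.

Let $(\tau_j)$ list the nonzero eigenvalues of $T$ with multiplicity, so that $\sum_j\tau_j^2\le1$.
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive ones, padded with zeros, and set $\lambda_{m+1}=0$ when $m=\infty$.
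If $\varphi_k$ are corresponding orthonormal eigenfunctions, then the \emph{MDS embedding} is $f_m=(\sqrt{\lambda_k}\,\varphi_k)_{k\le m}$.

\subsection{Strain}

\begin{definition}
For a measurable map $f\colon X\to\R^m$, let
\[
\strain(f)=\iint\big(K(x,y)-\langle f(x),f(y)\rangle\big)^2\,\mu(dx)\,\mu(dy).
\]
Its \emph{excess Strain} is $\cE_m(f)=\strain(f)-\inf_{g\colon X\to\R^m}\strain(g)$.
\end{definition}

If $\strain(f)<\infty$, then the kernel $\langle f(x),f(y)\rangle$ defines a Hilbert--Schmidt operator $G_f$.
It is positive semi-definite of rank at most $m$, as one sees by restricting to the sets where $|f|$ is bounded and passing to the limit.

Let $A$ be any self-adjoint Hilbert--Schmidt operator, with positive eigenvalues $\lambda_k$ as above.
Let $A_m$ be the part of its spectral decomposition belonging to $(\lambda_k)_{k\le m}$, so that $A_\infty=A_+$.
Put
\[
e_m(A,G)=\|A-G\|^2-\|A-A_m\|^2=\|A-G\|^2-\|A\|^2+\sum_{k\le m}\lambda_k^2 .
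\]
The optimality theorem of~\cite{Kassab,LM} says that $e_m(A,G)\ge0$ for $G$ as in the next proposition.
We recall the proof, with a routine refinement.

\begin{proposition}\label{prop:basic}
Let $\varrho=\lambda_{m+1}/\lambda_m$ if $\lambda_{m+1}>0$, and let $\varrho=0$ otherwise.
For every positive semi-definite Hilbert--Schmidt operator $G$ of rank at most $m$, we have
$e_m(A,G)\ge(1-\varrho)\|G-A_m\|^2$.
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{eq:split}
\|A-G\|^2=\|A_-\|^2+2\langle A_-,G\rangle+\|A_+-G\|^2 .
\end{equation}
If $P$ projects onto the closure of the range of $G$, then
$\|A_+-G\|^2\ge\|A_+(1-P)\|^2\ge\sum_{k>m}\lambda_k^2$ by the min-max principle.
Hence $e_m(A,G)\ge0$.
Next, expand
\[
e_m(A,G)=\|G-A_m\|^2-2\langle A_+-A_m,G\rangle+2\langle A_-,G\rangle .
\]
If $\varrho=0$, then the middle term vanishes.
Otherwise, the inequality $e_m(A',G)\ge0$ for $A'=A_m+\varrho^{-1}(A_+-A_m)$ gives $2\langle A_+-A_m,G\rangle\le\varrho\|G-A_m\|^2$.
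\end{proof}

For finite $m$ we have $G_{f_m}=T_m$, and $T_m\to T_+$.
It follows that $\cE_m(f)=e_m(T,G_f)$ for all $m\le\infty$.

\section{Operator Theory}\label{sec:operator}

The MDS operators of two measures act on different Hilbert spaces.
In this section we compare two such operators by means of a third that maps one space to the other.

\subsection{The Discrepancy}

Let $A$ and $B$ be self-adjoint Hilbert--Schmidt operators on $\cH_1$ and $\cH_2$, and let $C\colon\cH_2\to\cH_1$ be Hilbert--Schmidt.
The $\lambda_k$ are the positive eigenvalues of $A$.

\begin{definition}\label{def:discrepancy}
The \emph{discrepancy} $\Delta_\sigma\ge0$ at scale $\sigma>0$ is given by
\begin{align*}
\Delta_\sigma^2={}&\|(A^2-CC^*)(A^2+\sigma^2)^{-1/2}\|^2+\|(AC-CB)(B^2+\sigma^2)^{-1/2}\|^2\\
&+\|(C^*C-B^2)(B^2+\sigma^2)^{-1/2}\|^2 .
\end{align*}
It is a non-increasing function of $\sigma$.
\end{definition}

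Fix $m$ and a threshold $\theta>0$.
Let $b_1\ge\cdots\ge b_R$ be those of the $m$ largest positive eigenvalues of $B$ that are at least $\theta$, with orthonormal eigenvectors $\psi_1,\ldots,\psi_R$.
Here $R$ is finite and may be zero.
Let $I=\{1,\ldots,R\}$, let $\Lambda=\mathrm{diag}(b_1,\ldots,b_R)$, and let $V\colon\R^R\to\cH_2$ have columns $\psi_k$.
Define
\[
Q=VV^*,\qquad F=CV\Lambda^{-1/2},\qquad G=FF^*,\qquad N=F^*F-\Lambda .
\]

For the rest of this section we assume that $\cH_1=\cH_2$, that $C$ is positive semi-definite, and that $\ker A$ is infinite-dimensional.
To arrange this, add to each space an infinite-dimensional summand on which the operators vanish.
The partial isometry in the polar decomposition of $C$ then extends to a unitary map $U\colon\cH_2\to\cH_1$, and we replace $A$ and $C$ by $U^*AU$ and $U^*C$.
This changes none of $\Delta_\sigma$, $\|A-G\|$, $N$, $R$, or the nonzero eigenvalues of $A$ and $B$.

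Complete the $\psi_k$ to an orthonormal eigenbasis of $B$, with eigenvalues $b_k$.
Let $(\phi_j)$ be an orthonormal eigenbasis of $A$, with eigenvalues $a_j$.
Put
\[
w_{jk}=\langle\phi_j,\psi_k\rangle^2,\quad
\alpha_j=\max(a_j,0)^2,\quad \beta_k=\max(b_k,0)^2,\quad
q_{jk}(\sigma)=\frac{(\alpha_j-\beta_k)^2}{\sigma^2+\max(\alpha_j,\beta_k)} .
\]
Every row and every column of $(w_{jk})$ sums to $1$.
Since $C$ is positive semi-definite, the spectral theorem gives
\begin{equation}\label{eq:sqrt}
|b|\,\big\|(C-|b|)\psi\big\|\le\big\|(C^2-b^2)\psi\big\|
\qquad\text{for all vectors $\psi$ and all $b\in\R$.}
\end{equation}

\begin{lemma}\label{lem:signed}
For every $\sigma>0$ we have $\sum_{j,k}w_{jk}\,q_{jk}(\sigma)\le24\Delta_\sigma^2$.
\end{lemma}

\begin{proof}
Let $\eta(x)=x/\sqrt{x^2+\sigma^2}$ and $\chi(x)=|x|\eta(x)$.
Then
\[
\chi(A)-\chi(B)=\eta(A)(|A|-C)+\big(\eta(A)C-C\eta(B)\big)+(C-|B|)\eta(B).
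\]
Apply~\eqref{eq:sqrt} to the eigenvectors of $A$ and of $B$.
This bounds the norms of the first and third terms by the first and third norms in Definition~\ref{def:discrepancy}.

Let $c_{jk}=\langle\phi_j,C\psi_k\rangle$.
The middle term has entries $(\eta(a_j)-\eta(b_k))c_{jk}$, whereas $AC-CB$ has entries $(a_j-b_k)c_{jk}$.
The inequality $\big|u/|u|-v/|v|\big|\le2|u-v|/|v|$, with $u=(a,\sigma)$ and $v=(b,\sigma)$, gives
$|\eta(a)-\eta(b)|\le2|a-b|/\sqrt{b^2+\sigma^2}$.
So the norm of the middle term is at most twice the second norm in Definition~\ref{def:discrepancy}.
By Cauchy--Schwarz,
\[
\sum_{j,k}w_{jk}\big(\chi(a_j)-\chi(b_k)\big)^2=\|\chi(A)-\chi(B)\|^2\le6\Delta_\sigma^2 .
\]
Replacing $\chi(a_j)$ and $\chi(b_k)$ by their positive parts can only decrease the left side.
These positive parts are the values at $\alpha_j$ and $\beta_k$ of the function $t\mapsto t/\sqrt{t+\sigma^2}$, whose derivative is at least $1/(2\sqrt{t+\sigma^2})$.
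Their squared difference is thus at least $q_{jk}(\sigma)/4$.
\end{proof}

\subsection{Projection and Extension}

We first show that $Q$ captures nearly as much of $A_+^2$ as any projection of rank $m$.
Define
\begin{equation}\label{eq:Xi}
\Xi_m=\begin{cases}\sqrt m\,\lambda_{m+1}\,\Delta_{\lambda_{m+1}}&\text{if }\lambda_{m+1}>\theta,\\0&\text{otherwise.}\end{cases}
\end{equation}
In particular, $\Xi_\infty=0$.

\begin{lemma}\label{lem:projection}
We have $R\le\#\{k:\lambda_k^2>\theta^2/2\}+192\Delta_\theta^2/\theta^2$, and
\[
\sum_{k\le m}\lambda_k^2-\tr(A_+^2Q)\le\sum_{k\le m}\min(\lambda_k^2,2\theta^2)+192\Delta_\theta^2+20\,\Xi_m .
\]
\end{lemma}

\begin{proof}
If $k\in I$ and $\alpha_j\le\theta^2/2$, then $q_{jk}(\theta)\ge\theta^2/8$.
Since $R=\sum_j\sum_{k\in I}w_{jk}$, the first claim follows from Lemma~\ref{lem:signed}.

For finite $m$, let $J$ index $m$ eigenvectors of $A$ with eigenvalues $\lambda_1,\ldots,\lambda_m$.
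For $m=\infty$, let $J=\{j:a_j>0\}$.
The left side of the second claim equals
\[
\Gamma=\sum_{j\in J,\,k\notin I}w_{jk}\alpha_j-\sum_{j'\notin J,\,k'\in I}w_{j'k'}\alpha_{j'} .
\]

Suppose first that $R<m$.
Then $\beta_k<\theta^2$ for all $k\notin I$.
For such $k$, if $\alpha_j\ge2\theta^2$, then $q_{jk}(\theta)\ge\alpha_j/6$.
Hence $\alpha_j\le\min(\alpha_j,2\theta^2)+6q_{jk}(\theta)$ throughout the first sum, and Lemma~\ref{lem:signed} gives the claim.

Suppose now that $R=m$.
The weights in the two sums have the same total $W\le m$, and we may assume $W>0$.
With the indices ranging as above,
\begin{equation}\label{eq:pairs}
\Gamma=\sum_{j,k,j',k'}\frac{w_{jk}w_{j'k'}}{W}\,(\alpha_j-\alpha_{j'}).
\end{equation}
Let $\sigma=\max(\theta,\lambda_{m+1})$.
For a single term, put $u=\alpha_j-\alpha_{j'}\ge0$ and $z=q_{jk}(\sigma)+q_{j'k'}(\sigma)$.
Since $\beta_k\le\beta_{k'}$, one of $\alpha_j-\beta_k$ and $\beta_{k'}-\alpha_{j'}$ is at least $u/2$.
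Since $\alpha_{j'}\le\sigma^2$, and since $v\mapsto v^2/(2\sigma^2+v)$ is increasing for $v\ge0$, both cases give
\[
z\ge\frac{u^2}{4(2\sigma^2+u)} .
\]
Thus $u\le8z$ if $u\ge2\sigma^2$, and $u\le4\sigma\sqrt z$ otherwise.
In either case,
\[
u\le8z+\min(\alpha_j,\,2\sigma^2,\,4\sigma\sqrt z).
\]
The weights in~\eqref{eq:pairs} have total $W\le m$, and those with a given $j$ have total at most $1$.
The weighted sum of $z$ is at most $24\Delta_\sigma^2$ by Lemma~\ref{lem:signed}.
Using Cauchy--Schwarz for $\sqrt z$, we obtain
\[
\Gamma\le192\Delta_\sigma^2+\min\Big(\sum_{k\le m}\min(\lambda_k^2,2\sigma^2),\ 20\sqrt m\,\sigma\Delta_\sigma\Big).
\]
Finally, $\Delta_\sigma\le\Delta_\theta$.
Use the first entry of the minimum if $\sigma=\theta$, and the second if $\sigma>\theta$.
\end{proof}

The next lemma shows that passing from $Q$ to $G$ has only a quadratic cost, however large $A_-$ is.

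\begin{lemma}\label{lem:extension}
We have $\|N\|^2\le2\Delta_\theta^2$ and
$\|A-G\|^2\le\|A\|^2-\tr(A_+^2Q)+103\Delta_\theta^2$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_\theta$ and $Q^\perp=1-Q$.
For $k\in I$ we have $b_k^{-2}\le2(b_k^2+\theta^2)^{-1}$, so
\begin{equation}\label{eq:weights}
\|(C^2-B^2)V\Lambda^{-1}\|^2\le2\Delta^2,\qquad\|(AC-CB)V\Lambda^{-1}\|^2\le2\Delta^2 .
\end{equation}
The entries of $N$ are $\langle\psi_k,(C^2-B^2)\psi_l\rangle/\sqrt{b_kb_l}$.
By symmetry and the inequality $2/(b_kb_l)\le b_k^{-2}+b_l^{-2}$, we get $\|N\|^2\le2\Delta^2$.

We now bound the last two terms of~\eqref{eq:split}.
If $a_j<0<b_k$, then $4|a_j|b_k\le(a_j-b_k)^2$.
With $c_{jk}=\langle\phi_j,C\psi_k\rangle$, it follows from~\eqref{eq:weights} that
\begin{equation}\label{eq:negative}
2\langle A_-,G\rangle=2\sum_{a_j<0,\;k\in I}\frac{|a_j|}{b_k}c_{jk}^2
\le\frac12\sum_{j}\sum_{k\in I}\frac{(a_j-b_k)^2}{b_k^2}c_{jk}^2\le\Delta^2 .
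\end{equation}

Write $A_+-G=Y-Z$, where $Y=A_+-BQ$ and $Z=G-BQ$.
Since $\|G\|=\|\Lambda+N\|$ and $\tr(\Lambda(\Lambda+N))=\|CV\|^2$, we have
$\|G\|^2+\|BQ\|^2=\|N\|^2+2\|CV\|^2$.
Since $C$ is self-adjoint and $b_k/b_l+b_l/b_k\ge2$, we also have
\[
\langle G,BQ\rangle=\sum_{k,l\in I}\frac{b_k}{b_l}\langle\psi_k,C\psi_l\rangle^2\ge\|QCV\|^2 .
\]
Moreover, $Q^\perp CV=Q^\perp(C-|B|)V$ has squared norm at most $2\Delta^2$, by~\eqref{eq:sqrt} and~\eqref{eq:weights}.
Therefore
\[
\|Z\|^2\le\|N\|^2+2\|Q^\perp CV\|^2\le6\Delta^2 .
\]
As $\beta_k\ge\theta^2$ for $k\in I$, Lemma~\ref{lem:signed} gives
\[
\|YQ\|^2=\sum_j\sum_{k\in I}w_{jk}\big(\sqrt{\alpha_j}-\sqrt{\beta_k}\big)^2\le2\sum_{j,k}w_{jk}q_{jk}(\theta)\le48\Delta^2 .
\]
The operators $Q^\perp YQ^\perp=Q^\perp A_+Q^\perp$ and $Q^\perp ZQ^\perp=Q^\perp GQ^\perp$ are positive semi-definite, so their inner product is nonnegative.
Hence
\[
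-\langle Y,Z\rangle\le\|Y-Q^\perp YQ^\perp\|\,\|Z\|\le\sqrt2\,\|YQ\|\,\|Z\|\le24\Delta^2 .
\]
Since $\|Y\|^2=\|A_+Q^\perp\|^2+\|YQ\|^2$, we conclude that
\[
\|A_+-G\|^2\le\|A_+\|^2-\tr(A_+^2Q)+(48+48+6)\Delta^2 .
\]
Now insert this bound and~\eqref{eq:negative} into~\eqref{eq:split}.
\end{proof}

\section{MDS with Respect to a Second Measure}\label{sec:mds}

In this section the coordinates are computed from a probability measure $\nu$ on $X$, while their Strain is still evaluated with respect to $\mu$.

\subsection{Proposed Approach}

Given $\nu$, a threshold $\theta>0$, and a dimension $m$, proceed as follows.
\begin{enumerate}[(i)]
\item Form the MDS operator $T_{\nu\nu}$ of $(X,d,\nu)$.
\item Among its $m$ largest positive eigenvalues, keep those that are at least $\theta$.
Call them $b_1\ge\cdots\ge b_R$, and let $\psi_1,\ldots,\psi_R$ be orthonormal eigenfunctions.
\item Define $f^{\nu,\theta}_m\colon X\to\R^m$ to have $k$th coordinate
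\[
x\longmapsto b_k^{-1/2}\int K_{\nu\nu}(x,y)\psi_k(y)\,\nu(dy)\qquad(k\le R),
\]
and all later coordinates zero.
\end{enumerate}
We use the same eigenfunctions for all $m$, so each $f_m^{\nu,\theta}$ is a truncation of the continuous map $f_\infty^{\nu,\theta}$.
The construction does not involve $\mu$.
If $\nu$ is uniform on $n$ points, then the $nb_k$ are eigenvalues of the usual double-centered matrix, and step~(iii) is Gower's extension of classical MDS.

\begin{remark}
The threshold cannot be omitted.
Let $X$ consist of the planar points $(\pm\frac12,0)$ and $(0,\varepsilon)$, together with a fourth point at distance $1$ from each, and let $\mu$ be uniform.
For $n\ge3$, a sample consists of exactly the first three points with a positive probability that does not depend on $\varepsilon$.
If both positive eigenvalues are kept, then step~(iii) sends the fourth point to the circumcenter of the triangle.
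The expected Strain therefore tends to infinity as $\varepsilon\to0$.
\end{remark}

\subsection{Strain Minimization}

From now on, $\Delta_\sigma$ and $\Xi_m$ refer to the operators
\[
A=T_{\mu\mu},\qquad B=T_{\nu\nu},\qquad C=T_{\mu\nu}.
\]
To account for the change of center, we put $s(y)=\int K_{\nu\nu}(x,y)\,\mu(dx)$ and $\kappa=\|s\|_\nu$.

\begin{theorem}\label{thm:strain}
Let $(X,d,\mu)$ be a metric measure space, let $\nu$ be any Borel probability measure on $X$, and let $\theta>0$.
For every $1\le m\le\infty$,
\[
\cE_m(f_m^{\nu,\theta})\le\sum_{k\le m}\min(\lambda_k^2,2\theta^2)+300\Delta_\theta^2+20\,\Xi_m+2\kappa^2+\frac{2\kappa^4}{\theta^2}.
\]
\end{theorem}

If $\nu=\mu$, then only the first term is present, and it tends to zero with $\theta$.
This case is the optimality theorem of~\cite{Kassab}.

\begin{proof}
Write $f=f_m^{\nu,\theta}$.
Since $K_{\nu\nu}(x,y)=K_{\mu\nu}(x,y)+s(y)$, we have $f=f'+v$.
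Here the coordinates of $f'$ are the columns of $F$, which have $\mu$-mean zero, and $v=\Lambda^{-1/2}V^*s$ is a constant vector.
Thus
\[
\langle f(x),f(y)\rangle=\langle f'(x),f'(y)\rangle+(Fv)(x)+(Fv)(y)+|v|^2 .
\]
The kernel $K(x,y)-\langle f'(x),f'(y)\rangle$ has mean zero in each variable.
By orthogonality in $L^2(\mu\otimes\mu)$,
\[
\strain(f)=\|A-G\|^2+2\|Fv\|_\mu^2+|v|^4 .
\]
We have $|v|^2\le\kappa^2/\theta$ and $\|Fv\|_\mu^2=\langle v,(\Lambda+N)v\rangle\le\kappa^2+\|N\|\,|v|^2$.
Therefore
\[
\strain(f)\le\|A-G\|^2+\|N\|^2+2\kappa^2+2\kappa^4/\theta^2 .
\]
Subtract the infimum $\|A\|^2-\sum_{k\le m}\lambda_k^2$, and apply Lemmas~\ref{lem:projection} and~\ref{lem:extension}.
The coefficient of $\Delta_\theta^2$ is $192+103+2\le300$.
\end{proof}

\section{Convergence of MDS}\label{sec:convergence}

We now estimate the discrepancy, first for arbitrary measures and then, more precisely, for random samples.

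\subsection{Convergence of MDS for Arbitrary Measures}

Define
\[
h(x)=\int K(x,z)\,\nu(dz),\qquad D(x,y)=\int K(x,z)K(z,y)\,(\mu-\nu)(dz).
\]
Let $H$ be the projection of $L^2(\nu)$ onto the functions of mean zero.
Let $B_0\colon L^2(\nu)\to L^2(\nu)$ and $C_0\colon L^2(\nu)\to L^2(\mu)$ have kernel $K$.
Because $K$ differs from $-d^2/2$ by functions of one variable, we have
\[
B=HB_0H,\qquad C=C_0H,\qquad s=-Hh .
\]
Let $\tilde D_{\alpha\beta}\colon L^2(\beta)\to L^2(\alpha)$ have kernel $D(x,y)+h(x)h(y)$.
Multiplying kernels gives
\begin{equation}\label{eq:covariance}
A^2-CC^*=\tilde D_{\mu\mu},\qquad AC-CB=\tilde D_{\mu\nu}H,\qquad C^*C-B^2=H\tilde D_{\nu\nu}H .
\end{equation}

\begin{corollary}
Let $W>0$ be the $1$-Wasserstein distance between $\mu$ and $\nu$, and let $\theta=\sqrt W$.
Then
\[
\sup_{1\le m\le\infty}\cE_m(f_m^{\nu,\theta})\lesssim\sqrt W+\sum_k\min(\lambda_k^2,W).
\]
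In particular, the left side tends to zero as $\nu\to\mu$ weakly.
\end{corollary}

\begin{proof}
Each function $K(x,\cdot)$ is $2$-Lipschitz and bounded by $1$.
Hence $|D|\le4W$ and $|h|\le\min(1,2W)$.
It follows that $\kappa\le2W$, and~\eqref{eq:covariance} gives $\Delta_\sigma\lesssim W/\sigma$.
If $\lambda_{m+1}>\theta$, then $m\le\theta^{-2}$, so $\Xi_m\lesssim\sqrt W$.
Apply Theorem~\ref{thm:strain}, noting that $W\le1$.
The last assertion follows by dominated convergence.
\end{proof}

\subsection{Convergence of MDS for Random Samples}

Let $n\ge2$, let $x_1,\ldots,x_n$ be independent with law $\mu$, and let $\nu=\frac1n\sum_i\delta_{x_i}$.
Eigenfunctions are chosen measurably in the sample.
Define the effective dimension
\[
\cN(\sigma)=1+\sum_j\min(1,\tau_j^2/\sigma^2).
\]
The weight $(B^2+\sigma^2)^{-1/2}$ in the discrepancy depends on the same sample as $D$.
We handle this by writing each column of $D$ as $B_0$ applied to a small function, plus a much smaller remainder.

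\begin{lemma}\label{lem:sample}
We have $\E\kappa^4\lesssim n^{-2}$, and $\E\Delta_\sigma^2\lesssim\cN(\sigma)/n$ for every $\sigma\ge n^{-1/2}$.
\end{lemma}

\begin{proof}
Let $x_{n+1}$ be one more independent sample.
Under the expectation, integration against $\mu$ is evaluation at $x_{n+1}$, and integration against $\nu$ is an average of evaluations at $x_1,\ldots,x_n$.

Fix $a\le n+1$.
Given $x_a$, the terms with $j\ne a$ in $h(x_a)=\frac1n\sum_{j\le n}K(x_a,x_j)$ are independent and centered, and all terms are bounded by $1$.
Thus $\E h(x_a)^4\lesssim n^{-2}$.
By Jensen's inequality, $\E\|h\|_\mu^4+\E\|h\|_\nu^4\lesssim n^{-2}$.
Since $\kappa\le\|h\|_\nu$, the first claim follows.

Write $D_y=D(\cdot,y)$.
Taking adjoints in~\eqref{eq:covariance}, we find
\begin{equation}\label{eq:columns}
\Delta_\sigma^2\lesssim\int\|(A^2+\sigma^2)^{-1/2}D_y\|_\mu^2\,\mu(dy)
+\int\|(B^2+\sigma^2)^{-1/2}HD_y\|_\nu^2\,(\mu+\nu)(dy)
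+\frac{\|h\|_\mu^4+\|h\|_\nu^4}{\sigma^2}.
\end{equation}
The last term has expectation $\lesssim1/n$.
For fixed $y$, the function $-D_y$ is the centered average of the independent vectors $K(\cdot,x_j)K(x_j,y)$.
So the first term has expectation at most
\[
\frac1n\int\|(A^2+\sigma^2)^{-1/2}K(\cdot,z)\|_\mu^2\,\mu(dz)=\frac1n\sum_j\frac{\tau_j^2}{\tau_j^2+\sigma^2}\le\frac{\cN(\sigma)}n .
\]

It remains to bound the expectation of the middle integrand at $y=x_b$, for each $b\le n+1$.
Let $\Pi$ be the continuous kernel of the spectral projection of $T$ onto the eigenvalues with $|\tau_j|>\sigma$, and let
\[
L(x,z)=K(x,z)-\int K(x,x')\Pi(x',z)\,\mu(dx').
\]
Their squared norms in $L^2(\mu\otimes\mu)$ are, respectively,
\[
r=\#\{j:|\tau_j|>\sigma\}\qquad\text{and}\qquad t=\sum_{|\tau_j|\le\sigma}\tau_j^2\le1 .
\]
Thus $\cN(\sigma)=1+r+t/\sigma^2$.
Note that $\Pi$ has mean zero in each variable, and that $|L(x,x)|\le1+\|\Pi(\cdot,x)\|_\mu$.

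Put $\epsilon_j=\mu-\delta_{x_j}$.
For distinct $i,j\le n$ and a bounded function $u$, define
\begin{gather*}
p_j(x)=\int\Pi(x,z)K(z,y)\,\epsilon_j(dz),\qquad
l_j(x)=\int L(x,z)K(z,y)\,\epsilon_j(dz),\\
U_{ij}(u)=\int u\,p_j\,d\epsilon_i .
\end{gather*}
Define $g\in L^2(\nu)$ by $g(x_i)=\frac1{n-1}\sum_{j\ne i}p_j(x_i)$.
This is consistent when sample points coincide.
Let $e=D_y-B_0g$ and $\bar g=\int g\,d\nu$.
Since $D_y(x)=\frac1n\sum_j\big(l_j(x)+\int K(x,\cdot)\,p_j\,d\mu\big)$ and $\int p_j\,d\mu=0$, we have
\[
e(x)=\frac1n\sum_jl_j(x)+\frac1{n(n-1)}\sum_{i\ne j}U_{ij}\big(K(x,\cdot)\big),
\qquad
\bar g=-\frac1{n(n-1)}\sum_{i\ne j}U_{ij}(1).
\]
Furthermore, $HD_y=Bg+\bar g\,Hh+He$ and $|h|\le1$.
Therefore
\begin{equation}\label{eq:represent}
\|(B^2+\sigma^2)^{-1/2}HD_y\|_\nu\le\|g\|_\nu+\sigma^{-1}\big(|\bar g|+\|e\|_\nu\big).
\end{equation}

Fix $a\le n$, and consider any one of the sums defining $g(x_a)$, $e(x_a)$, and $\bar g$.
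Each term depends only on $x_a$, $x_b$, and the points named by its indices.
It has mean zero with respect to each of those points whose index is outside $\{a,b\}$.
Group the terms according to their set of indices outside $\{a,b\}$.
Different groups are then uncorrelated, and each group has at most four terms.
So the second moment of the sum is at most four times the sum of the second moments.

Bounding $|K|$ and $|u|$ by $1$ inside the integrals gives, for $j\ne a$,
\[
\E p_j(x_a)^2\le4r,\qquad\E l_j(x_a)^2\le4t,\qquad\E l_a(x_a)^2\le(2+\sqrt r)^2,
\]
and it gives $\E U_{ij}(u)^2\le16r$ for all $i\ne j$, where $u=1$ or $u=K(x_a,\cdot)$.
Averaging over $a$, we conclude that
\[
\E\|g\|_\nu^2\lesssim\frac rn,\qquad
\E\bar g^2+\E\|e\|_\nu^2\lesssim\frac tn+\frac{1+r}{n^2}.
\]
Since $n\sigma^2\ge1$, the square of~\eqref{eq:represent} has expectation $\lesssim\cN(\sigma)/n$.
\end{proof}

We can now prove our main result.
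Set
\[
\rho_n=\frac1n+\sum_j\min\Big(\tau_j^2,\frac1n\Big),\qquad
\rho_n^*=\frac1n+\sum_j\min\Big(\tau_j^2,\frac{|\tau_j|}{\sqrt n}\Big),
\]
and note that $\rho_n\le\rho_n^*$.

\begin{theorem}\label{thm:sample}
Let $(X,d,\mu)$ be any metric measure space of diameter at most $1$.
Let $\hat f_m=f_m^{\nu,\theta}$, where $\nu$ is the empirical measure of $n\ge2$ independent samples and $\theta=n^{-1/2}$.
Then
\[
\E\,\cE_\infty(\hat f_\infty)\lesssim\rho_n
\qquad\text{and}\qquad
\E\sup_{1\le m\le\infty}\cE_m(\hat f_m)\lesssim\rho_n^* .
\]
Moreover, $\rho_n^*\to0$ on every space, and $\rho_n^*\le n^{-1}+\|T\|_p^p\,n^{p/2-1}$ for every $1\le p\le2$.
\end{theorem}

\begin{proof}
We have $\cN(\theta)/n=\rho_n$.
By Lemma~\ref{lem:sample}, the terms in Theorem~\ref{thm:strain} other than $20\,\Xi_m$ are bounded, uniformly in $m$, by a random variable with expectation $\lesssim\rho_n$.
Since $\Xi_\infty=0$, this proves the first inequality.

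For the second, let $\sigma_i=2^i\theta$ and $m_i=\#\{k:\lambda_k>\sigma_i\}$ for $i\ge0$.
If $\sigma_i<\lambda_{m+1}\le2\sigma_i$, then $m\le m_i$ and $\Delta_{\lambda_{m+1}}\le\Delta_{\sigma_i}$.
Hence, by~\eqref{eq:Xi},
\[
\sup_m\Xi_m^2\le4\sum_{i\ge0}m_i\sigma_i^2\Delta_{\sigma_i}^2 .
\]
Whenever $m_i\ge1$, we have
$\sigma_i^2\cN(\sigma_i)\le2\sum_j\min(\tau_j^2,\sigma_i^2)\le2(\sigma_i/\theta)\rho_n^*$.
Lemma~\ref{lem:sample} and a geometric sum now give
\[
\E\sup_m\Xi_m^2\lesssim\theta\rho_n^*\sum_{i\ge0}m_i\sigma_i
\le2\rho_n^*\sum_{\lambda_k>\theta}\theta\lambda_k\le2(\rho_n^*)^2 .
\]
This proves the second inequality.
The final assertions follow from dominated convergence and from $\min(\tau^2,\theta|\tau|)\le|\tau|^p\theta^{2-p}$.
\end{proof}

\subsection{Convergence of the Embeddings in $\ell^2$}

If $T$ is trace class, then $f_\infty$ belongs to $L^2(\mu;\ell^2)$, and we can compare the maps themselves.

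\begin{corollary}\label{cor:maps}
Suppose that $T$ is trace class.
With $O$ ranging over the orthogonal operators on $\ell^2$,
\[
\E\inf_O\int|O\hat f_\infty-f_\infty|^2\,d\mu\lesssim\frac1{\sqrt n}+\sum_j\min\Big(|\tau_j|,\frac1{\sqrt n}\Big),
\]
and the right side tends to zero.
\end{corollary}

\begin{proof}
Let $\theta=n^{-1/2}$ and $r=\#\{k:\lambda_k>\theta\}\le n\rho_n$.
Since $\int|f_\infty-f_r|^2d\mu=\sum_{\lambda_k\le\theta}\lambda_k$, it suffices to compare $\hat f_\infty$ with $f_r$.
Let $\hat G=G_{\hat f_\infty}$, and let $E\subseteq L^2(\mu)$ be the finite-dimensional span of the coordinates of these two maps.
Viewed as operators $\ell^2\to E$, the maps have the form $\hat G^{1/2}U$ and $T_r^{1/2}U'$ with $U,U'$ coisometries.
Any two such coisometries differ by an orthogonal operator on $\ell^2$.

The Powers--St\o rmer inequality~\cite[Lemma~4.1]{PS} states that $\|S_1^{1/2}-S_2^{1/2}\|^2\le\|S_1-S_2\|_1$ for positive semi-definite $S_1,S_2$.
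Thus
\[
\inf_O\int|O\hat f_\infty-f_r|^2\,d\mu\le\|\hat G-T_r\|_1\le\sqrt{R+r}\,\|\hat G-T_r\| .
\]
Lemmas~\ref{lem:projection} and~\ref{lem:sample} give $\E R\lesssim n\rho_n$.
By Proposition~\ref{prop:basic},
$\|\hat G-T_r\|^2\le2\cE_\infty(\hat f_\infty)+2\rho_n$,
which has expectation $\lesssim\rho_n$.
By Cauchy--Schwarz, the last display has expectation $\lesssim\sqrt n\,\rho_n$, and this is at most the stated bound.
That bound tends to zero by dominated convergence.
\end{proof}

\section{MDS of Bipartite Spaces}\label{sec:lower}

In this section we show that the rates for Strain are optimal.
A \emph{method} on $(X,d)$ is any rule that assigns a map $f\colon X\to\R^m$ to each sample $(x_1,\ldots,x_n)$.
It may use the entire metric $d$, and it may be randomized.

\subsection{The Spaces and Their Spectra}

Fix an integer $M\ge1$ and a number $\xi>0$ with
\begin{equation}\label{eq:parameters}
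M\xi\le\tfrac12\qquad\text{and}\qquad n\xi\ge\tfrac18 .
\end{equation}
Put $\gamma=1/(8\sqrt{n\xi})\le\frac12$.
Let $S=\{1,\ldots,M\}\times\{\pm1\}$, let $Y=\{\pm1\}^S$, and let $Z=S\times\{\pm1\}$.
Define a symmetric kernel $k$ on $Y\sqcup Z$ by
\[
k\big(y,(b,i,e)\big)=e\,y_{b,i}\qquad\text{for }y\in Y,\ (b,i,e)\in Z,
\]
with $k=0$ on $Y\times Y$ and on $Z\times Z$.
For $\omega\in\{\pm1\}^M$, let $\mu_\omega$ give the point $(b,i,e)$ mass $\frac\xi4(1+\gamma i\omega_b)$, and spread the remaining mass $1-M\xi$ uniformly over $Y$.

Now replace every point by $L$ copies of equal mass, where $L$ will be taken large.
Call the resulting finite set $X$, and keep the names $k$ and $\mu_\omega$.
For distinct points, set
\[
d^2(x,x')=\tfrac34-\tfrac14k(x,x').
\]
All nonzero distances lie in $[\frac12,1]$, so $d$ is a metric.
It does not depend on $\omega$.

We have $-\frac12d^2=\frac18k-\frac38+\frac38\mathbf 1_{x=x'}$, and $k$ has $\mu_\omega$-mean zero in each variable.
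Hence the MDS operator of $(X,d,\mu_\omega)$ is
\[
T^\omega=A^\omega+E^\omega,
\]
where $A^\omega$ has kernel $k/8$, and $E^\omega$ is the double-centering of multiplication by $\frac38\mu_\omega(\{x\})$.
In particular,
\begin{equation}\label{eq:diagonal}
\|E^\omega\|_1\le\tfrac38\qquad\text{and}\qquad\|E^\omega\|\le\varepsilon:=L^{-1/2}.
\end{equation}

Let $u_{b,i}$ be the function $y\mapsto y_{b,i}$ on $Y$, and let $v_{b,i}$ be the function $(b,i,e)\mapsto e$ on $\{(b,i)\}\times\{\pm1\}$.
Extend both by zero and normalize them in $L^2(\mu_\omega)$.
These $4M$ functions are orthonormal, and
\[
A^\omega=\frac18\sum_{(b,i)\in S}s_{i\omega_b}\,(u_{b,i}\otimes v_{b,i}+v_{b,i}\otimes u_{b,i}),
\qquad s_\pm=\sqrt{\tfrac\xi2(1-M\xi)(1\pm\gamma)} .
\]
So the nonzero eigenvalues of $A^\omega$ are $\pm s_+/8$ and $\pm s_-/8$, each with multiplicity $M$.
The positive ones have eigenfunctions $(u_{b,i}+v_{b,i})/\sqrt2$.
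From~\eqref{eq:parameters} we get
\begin{equation}\label{eq:singular}
\frac{\sqrt\xi}2\le s_+\le\sqrt\xi,\qquad
s_+-s_-=\frac{\gamma\xi(1-M\xi)}{s_++s_-}\ge\frac1{32\sqrt n}.
\end{equation}

\subsection{Optimal Rates}

\begin{lemma}\label{lem:lower}
If $L$ is sufficiently large, then every method on $(X,d)$ satisfies
\[
\max_\omega\E_\omega\,\cE_m(f)\gtrsim
\begin{cases}M\sqrt{\xi/n}&\text{if }m=M,\\ M/n&\text{if }2M\le m\le\infty.\end{cases}
\]
Here both the sample and the Strain are taken with respect to $\mu_\omega$.
\end{lemma}

\begin{proof}
For an operator $G$ on $L^2(\mu_\omega)$, let $t_b(G)=\langle Gu_{b,1},u_{b,1}\rangle-\langle Gu_{b,-1},u_{b,-1}\rangle$.
The measures $\mu_\omega$ agree on $Y$, so $t_b(G_f)$ is determined by $f$ and does not depend on $\omega$.
We have $t_b(A^\omega_m)=\omega_b\zeta$, where $\zeta$ and the ratio $\varrho$ of Proposition~\ref{prop:basic} are
\[
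\zeta=\frac{s_+}{16},\quad\varrho=\frac{s_-}{s_+}\quad\text{if }m=M;
\qquad
\zeta=\frac{s_+-s_-}{16},\quad\varrho=0\quad\text{if }m\ge2M .
\]
That proposition and Bessel's inequality give
\[
e_m(A^\omega,G_f)\ge\frac{1-\varrho}2\sum_b\big(t_b(G_f)-\omega_b\zeta\big)^2
\ge\frac{(1-\varrho)\zeta^2}2\,\#\{b:\omega_bt_b(G_f)\le0\}.
\]

Suppose that $\omega$ and $\omega'$ differ only in coordinate $b$.
Their $\chi^2$-divergence is at most $4(\xi\gamma/2)^2/(\xi/8)=8\xi\gamma^2$.
So the Kullback--Leibler divergence between the laws of the two samples is at most $8n\xi\gamma^2=\frac18$.
By Pinsker's inequality, their total variation distance is at most $\frac14$.
Consequently, for uniformly random $\omega$, each event $\omega_bt_b(G_f)\le0$ has probability at least $\frac38$.
The average of $\E_\omega e_m(A^\omega,G_f)$ is therefore $\gtrsim(1-\varrho)\zeta^2M$.
By~\eqref{eq:singular}, this has the required order.

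It remains to pass from $A^\omega$ to $T^\omega$.
By~\eqref{eq:diagonal},
\[
\|A^\omega-G_f\|^2\le(1+\varepsilon)\|T^\omega-G_f\|^2+2\varepsilon .
\]
The numbers $\|A^\omega-A^\omega_m\|$ and $\|T^\omega-T^\omega_m\|$ are distances to the same set.
They are at most $1$, and they differ by at most $\varepsilon$.
Hence $e_m(A^\omega,G_f)\le2\cE_m(f)+6\varepsilon$, and it suffices to take $L$ large.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let $1\le p\le2$, $n\ge2$, and $1\le m\le\infty$.
Put $\bar m=\min(m,n^{p/2})$.
\begin{enumerate}[(a)]
\item Let $\nu$ be the empirical measure of $n$ samples, and let $\theta^2=\bar m^{-1/p}n^{-1/2}$.
On every metric measure space of diameter at most $1$ with $\|T\|_p\le1$,
\[
\E\,\cE_m(f_m^{\nu,\theta})\lesssim\bar m^{1-1/p}\,n^{-1/2}.
\]
\item There is a finite metric space of diameter at most $1$ on which, for every method, some measure with $\|T\|_p\le1$ satisfies
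\[
\E\,\cE_m(f)\gtrsim\bar m^{1-1/p}\,n^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $m\ge n^{p/2}$, then $\theta=n^{-1/2}$ and the claim follows from Theorem~\ref{thm:sample}.
Suppose $m<n^{p/2}$.
Then $\theta\ge n^{-1/2}$, and the desired bound is $m\theta^2$.
We have $\lambda_{m+1}\le m^{-1/p}$, and $\cN(\sigma)\le2\sigma^{-p}$ for $\sigma\le1$.
Lemma~\ref{lem:sample} gives
\[
\E\Delta_\theta^2\lesssim\frac{\theta^{-p}}n=m\theta^2\Big(\frac m{n^{p/2}}\Big)^{\frac1p-\frac12}\le m\theta^2,
\qquad
\E\,\Xi_m\lesssim\sqrt{\frac mn}\,\lambda_{m+1}^{1-p/2}\le m\theta^2 .
\]
In Theorem~\ref{thm:strain}, the first term is at most $2m\theta^2$, and the terms involving $\kappa$ have expectation $\lesssim1/n\le m\theta^2$.

(b) Take $M=m$ if $m\le2n^{p/2}$, and take $M=\lfloor n^{p/2}\rfloor$ otherwise.
In both cases let $\xi=\frac12M^{-2/p}$, so that~\eqref{eq:parameters} holds.
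By~\eqref{eq:diagonal} and~\eqref{eq:singular},
\[
\|T^\omega\|_p\le(4M)^{1/p}\frac{\sqrt\xi}8+\frac38\le1 .
\]
Lemma~\ref{lem:lower} gives a lower bound of order $m^{1-1/p}n^{-1/2}$ in the first case and $n^{p/2-1}$ in the second.
\end{proof}

\begin{remark}
The bounds of Theorem~\ref{thm:sample} are also sharp at every level of accuracy.
Take any $M\le n$ and $\xi=1/(2n)$.
For large $L$ we have $\|T^\omega\|^2\le M/n$, so $\rho_n\le\rho_n^*\le2M/n$ for every $\omega$.
By Lemma~\ref{lem:lower}, every method has expected excess Strain $\gtrsim M/n$ in $\ell^2$ for some $\omega$.
The case $M=n$ shows that no rate of convergence in $\ell^2$ holds uniformly over all spaces.
\end{remark}

\section{Conclusion}

MDS of a metric measure space minimizes Strain in every dimension at once.
We have shown that MDS of a finite sample does the same, up to an error that tends to zero uniformly in the dimension, provided that the eigenvalues below $\sqrt n$ are discarded.
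This uniform error has the optimal order on the unit ball of every Schatten class with $1\le p\le2$, and the method does not need to know $p$.

Two questions remain.
When $p>1$ and $m<n^{p/2}$, our optimal bound for the single dimension $m$ uses a threshold that depends on $m$ and $p$.

\begin{question}
Does one threshold of order $n^{-1/2}$ achieve the rate of Theorem~\ref{thm:minimax} for all $m$ and $p$?
\end{question}

Our lower bounds concern the worst spaces with a given spectral decay, and particular spaces may behave better.
On the geodesic circle the eigenvalues are proportional to $\pm k^{-2}$~\cite{Kassab,LM}, so Theorem~\ref{thm:sample} gives excess Strain $O(n^{-3/4})$ in $\ell^2$.

\begin{question}
What is the optimal rate in $\ell^2$ on a fixed closed Riemannian manifold with an unknown sampling density?
\end{question}

\end{document}
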